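# The Inverse Sliced Wasserstein Barycenter Problem Has Only Trivial Solutions for Generic Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions on $\mathbb R^d$ are sliced Wasserstein barycenters (SWBs) of anything other than their own rescaled and translated copies. For every dimension $d\ge2$ and order $p>1$, we show that a Baire-generic distribution is not. For $p=2$, the same holds for every discrete distribution with full support, and hence almost surely for Dirichlet process draws with a fully supported base measure of finite variance. This follows from an explicit inequality that does not depend on the number of marginals. For $p=2$, we also show that SWBs of marginals on proper affine subspaces form a nowhere dense set. Linear distribution–distribution regression on lower-dimensional predictors therefore has an approximation error that no number of predictors removes. In contrast, every distribution is a Wasserstein barycenter of $d$ distributions on lines. All results rest on a structure theorem for SWBs with full support.

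*Keywords:* Distribution Regression, Identifiability, Dirichlet Process, Radon Transform

## 1 Introduction

We solve the noiseless *inverse sliced Wasserstein barycenter problem* for generic distributions. Nguyen, Ni and Mueller (2026) introduced the inverse problem as an interpretation of their multiple distribution–distribution regression (MDDR) model. They view a response $G$ as a noisy sliced Wasserstein barycenter (SWB) and infer both its marginals and its weights. For $p=2$, they observe that $G$ is always an SWB of rescaled and translated copies of itself. We ask when there is any other solution. Their simulation suggests that there are many, since it produces bivariate responses from marginals that lie on lines.

We show that typically there is none. For all $p>1$ and $d\ge 2$, a dense $G_\delta$ set of distributions admits only the trivial solutions. For $p=2$, we bound the departure of every solution from triviality by the variance of $G$ that a random projection leaves unexplained, provided $G$ has full support. This variance is zero when $G$ is discrete. We further show that an open dense set of responses cannot even be approximated by SWBs of lower-dimensional marginals. A mixture of three Gaussians in the plane is an explicit example.

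Two steps drive the proofs. First, a Liouville theorem for the dual Radon transform splits the optimality condition of a fully supported SWB into one identity per direction. Second, differentiating that identity with respect to the direction produces couplings between $G$ and the marginals that are nearly monotone in all directions at once.

The closest earlier work fixes the marginals. Bonneel, Peyré and Cuturi (2016) recover the weights of a Wasserstein barycenter, and Werenski et al. (2024) study which distributions Wasserstein and linearized barycenters can represent. Díaz Martín and Murphy (2026) recover the weights of an SWB with known marginals. They also give a sufficient condition for optimality on compact sets, following Agueh and Carlier (2011), and show that SWBs of nondegenerate Gaussians are Gaussian. Our Theorem 1 extends their Gaussian covariance equation to a necessary and sufficient condition for arbitrary marginals and any fully supported barycenter. The projections of an SWB need not be barycenters of the projected marginals (Bonneel et al., 2015; Kitagawa and Takatsu, 2023). Theorem 1 identifies the exact discrepancy under full support. Our generic result parallels the generic indecomposability of distributions under convolution (Parthasarathy, Ranga Rao and Varadhan, 1962).

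Section 2 recalls the definitions and Section 3 states the results. Section 4 gives examples, Section 5 returns to MDDR, and Section 6 discusses limitations. The proofs are in the supplementary material.

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathbb E_\theta$ averages over the uniform distribution on $\mathbb S^{d-1}$. For $Y\sim F$ and $\theta\in\mathbb R^d$, the variable $\theta^\top Y$ has law $\theta\sharp F$ and left-continuous quantile function $Q^F_\theta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, also for vector-valued functions. The covariance of $G$ is $\Sigma_G$. A distribution is *discrete* if countably many atoms carry all its mass. It has *full support* if it charges every open ball.

## 2 Background

Let $\mathcal P_p(\mathbb R^d)$ be the set of distributions with finite $p$-th moment. The sliced Wasserstein distance is given by
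$$\mathrm{SW}_p^p(F,G)=\mathbb E_\theta\int_0^1|Q^F_\theta(t)-Q^G_\theta(t)|^p\,dt .$$
It induces the same topology as the Wasserstein distance $W_p$ (Bayraktar and Guo, 2021), and we always use this topology. An SWB of $F_1,\dots,F_K\in\mathcal P_p(\mathbb R^d)$, with weights $\pi_k>0$ summing to one, is any minimizer over $\mathcal P_p(\mathbb R^d)$ of
$$J(H)=\sum_{k=1}^K\pi_k\,\mathrm{SW}_p^p(H,F_k).$$
We do not assume that the minimizer is unique.

For $p=2$, expanding the square gives
$$J(H)=\mathbb E_\theta\|Q^H_\theta-\bar Q_\theta\|^2+\text{const},\qquad \bar Q_\theta:=\sum_k\pi_kQ_\theta^{F_k}.\tag{1}$$
The means decouple in (1). Thus $G$ is an SWB if and only if its mean is the weighted mean of the marginals and its centered version is an SWB of the centered marginals.

We also use the *deficit*
$$\mathcal D(F,G)=W_2^2(F,G)-d\,\mathrm{SW}_2^2(F,G).$$
It is nonnegative (Bonnotte, 2013) and is unchanged when either argument is translated. Call $(sx+b)\sharp G$, with $s\ge0$ and $b\in\mathbb R^d$, a *homothet* of $G$. If $G$ is not supported on a line, then $\mathcal D(F,G)=0$ exactly when $F$ is a homothet of $G$. We claim no novelty for this elementary fact, which is proved in Lemma 1.

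## 3 The Inverse Sliced Wasserstein Barycenter Problem

A *decomposition* of $G$ is a finite family $(F_k,\pi_k)$, of any size, that has $G$ as an SWB. We call $G$ *indecomposable* if all marginals in all of its decompositions are homothets of $G$.

### 3.1 Barycenters with Full Support

We begin with the structure theorem. Let $\varphi(u)=p|u|^{p-1}\operatorname{sgn}u$.

**Theorem 1.** *Let $p>1$, and let $G\in\mathcal P_p(\mathbb R^d)$ have full support.*

*(a) If $(F_k,\pi_k)$ is a decomposition of $G$, then for almost every $\theta$ there is a polynomial $P_\theta$ of degree at most $p-1$ such that*
$$\sum_k\pi_k\,\varphi\big(Q^G_\theta(t)-Q^{F_k}_\theta(t)\big)=P_\theta\big(Q^G_\theta(t)\big)\quad\text{for all }t\in(0,1).$$

*(b) Let $p=2$, and let $G$ and the $F_k$ be centered. Then $(F_k,\pi_k)$ is a decomposition of $G$ if and only if there is a continuous $\omega:\mathbb S^{d-1}\to(0,\infty)$ with*
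$$\bar Q_\theta=\omega(\theta)\,Q^G_\theta\ \text{ for all }\theta,\qquad \mathbb E_\theta[\omega(\theta)\,\theta\theta^\top]=I/d.\tag{2}$$
*In that case, for all $H\in\mathcal P_2(\mathbb R^d)$,*
$$J(H)-J(G)=\mathbb E_\theta\big[\omega(\theta)\,W_2^2(\theta\sharp H,\theta\sharp G)\big].\tag{3}$$

Supplementary Material A.2 contains the proof. Nguyen, Ni and Mueller show that (2) with $\omega\equiv1$ is sufficient. Theorem 1 shows that, under full support, their condition is also necessary up to one scale factor per direction. By (3), a fully supported SWB of order two is automatically unique and has quadratic growth with constant $\min\omega$.

### 3.2 Indecomposability

Let $p=2$. We measure how far the decompositions of $G$ can be from trivial by
$$\mathcal D^*(G)=\sup\Big\{\sum_k\pi_k\,\mathcal D(F_k,G):\ (F_k,\pi_k)\text{ is a decomposition of }G\Big\}.$$
For $X\sim G$, define
$$v_\theta(G)=\mathbb E\big|X-\mathbb E[X\mid\theta^\top X]\big|^2,\qquad v(G)=\mathbb E_\theta v_\theta(G),\qquad\kappa(G)=\sqrt{\frac{\operatorname{tr}\Sigma_G}{\lambda_{\min}(\Sigma_G)}} .$$

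**Theorem 2.** *Let $p=2$, and let $G\in\mathcal P_2(\mathbb R^d)$ have full support. For every sequence $G_n\to G$,*
$$\limsup_{n\to\infty}\mathcal D^*(G_n)\le2\,\kappa(G)\,v(G).\tag{4}$$
*In particular, $\mathcal D^*(G)\le 2\kappa(G)v(G)$, and the following hold.*

*(a) Every discrete $G\in\mathcal P_2(\mathbb R^d)$ with full support is indecomposable. Its decompositions are exactly the families $F_k=(s_kx+b_k)\sharp G$ with $s_k\ge0$, $\sum_k\pi_ks_k=1$ and $\sum_k\pi_kb_k=0$.*

*(b) For every $\epsilon>0$, the set $\{\mathcal D^*<\epsilon\}$ contains an open dense subset of $\mathcal P_2(\mathbb R^d)$.*

See Supplementary Material A.3 for the proof. The $G_n$ need not have full support, so (4) also applies to empirical versions of $G$. Generic indecomposability holds for other orders as well.

**Theorem 3.** *For every $p>1$ and $d\ge2$, the indecomposable distributions contain a dense $G_\delta$ subset of $\mathcal P_p(\mathbb R^d)$.*

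The proof appears in Supplementary Material A.4.

**Remark 1.** Both restrictions are necessary. For $p=1$, the triangle inequality makes $G$ an equally weighted SWB of itself and any $F$. For $d=1$, $G$ is the equally weighted barycenter of the two distributions $(x\pm f(x))\sharp G$, for any $1$-Lipschitz $f$.

### 3.3 Lower-Dimensional Marginals

Let $p=2$ and $1\le h<d$. Denote by $\mathcal M_h$ the set of distributions that have a decomposition in which each marginal lies on an affine subspace of dimension at most $h$. The subspaces, the marginals and their number are otherwise arbitrary. For $t\in(0,1)$, put
$$S^G_t(\theta)=\int_{1-t}^1Q^G_\theta(u)\,du .$$

**Theorem 4.** *(a) Let $G$ be a centered, fully supported distribution in the closure of $\mathcal M_h$. Let $\theta_0,\dots,\theta_d$ span $\mathbb R^d$ and sum to zero. Then for every $t\in(0,1)$ there is an $i$ with*
$$S^G_t(\theta_i)\le h\,S^G_t(-\theta_i).$$

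*(b) The set $\mathcal M_{d-1}$ is nowhere dense in $\mathcal P_2(\mathbb R^d)$.*

We prove this in Supplementary Material A.5. The obstruction is related to the classical fact that a simplex cannot be approximated by Minkowski sums of lower-dimensional bodies (cf. Shephard, 1964).

**Remark 2.** Wasserstein barycenters behave in the opposite way. For any $G\in\mathcal P_2(\mathbb R^d)$, let $F_k=(d\,e_ke_k^\top x)\sharp G$, which lies on the $k$-th coordinate axis. Expanding the squares gives
$$\frac1d\sum_{k=1}^dW_2^2(H,F_k)=\sum_{k=1}^dW_2^2(e_k\sharp H,e_k\sharp G)+\text{const}.$$
Hence every $G$ is a Wasserstein barycenter of $d$ distributions on lines.

## 4 Examples

**Dirichlet processes.** Let $G\sim\mathrm{DP}(\alpha,G_0)$, where $G_0\in\mathcal P_2(\mathbb R^d)$ has full support. Almost surely, $G$ is discrete, has full support and has a finite second moment (Ferguson, 1973). By Theorem 2(a), $G$ is almost surely indecomposable for $p=2$. By conjugacy, this also holds under the posterior given any finite sample.

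**Narrow Gaussian mixtures.** Let $G_\tau$ be the law of $X=x_I+\tau\xi$. Here $x_I$ takes finitely many values that affinely span $\mathbb R^d$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $x_I$. Estimate $X$ by the center whose projection is nearest to $\theta^\top X$. Choosing a wrong center $x_j$ requires $|\theta^\top(x_I-x_j)|\le2\tau|\theta^\top\xi|$, which has probability $\mathcal O(\tau)$ for uniform $\theta$. Thus $v(G_\tau)=\mathcal O(\tau)$, and Theorem 2 gives $\mathcal D^*(G_\tau)=\mathcal O(\tau)$ as $\tau\to0$.

**A response that cannot be approximated.** Let $u_0,\dots,u_d$ be unit vectors with $u_i^\top u_j=-1/d$ for $i\ne j$. Take
$$G=\frac1{d+1}\sum_{i=0}^d\mathcal N(u_i,\tau^2I_d),\qquad t=\frac1{d+1}.$$
Restricting to the $i$-th component gives $S^G_t(u_i)\ge t$. A standard normal $N$ satisfies $\mathbb E[N\mid A]\le\sqrt{2\log(1/\mathbb P(A))}$ for any event $A$, by Jensen's inequality applied to $e^{\lambda N}$. Hence $S^G_t(-u_i)\le t\big(1/d+\tau\sqrt{2\log(d+1)}\big)$. By Theorem 4(a), $G$ is at positive distance from $\mathcal M_h$ whenever
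$$0<\tau<\frac{1/h-1/d}{\sqrt{2\log(d+1)}}.$$
For $d=2$ and $h=1$, this covers all $0<\tau\le1/3$.

**Role of the hypotheses.** Discreteness cannot simply be dropped from Theorem 2(a). Take $F_k=\mathcal N(0,a^2e_ke_k^\top)$ for $k\le d$, with equal weights and $a=1/\mathbb E_\theta|\theta_1|$. Then (2) holds for $G=\mathcal N(0,I_d)$ with $\omega(\theta)=a\sum_k|\theta_k|/d$, so the standard Gaussian lies in $\mathcal M_1$. Full support cannot be dropped either. Díaz Martín and Murphy (2026, Example 2) exhibit a two-point SWB of two non-parallel two-point marginals.

## 5 Implications for Distribution–Distribution Regression

MDDR fits a response $G_i$ by the SWB of push-forwards $f_k\sharp F_{ik}$ of predictors $F_{ik}$ on $\mathbb R^{h_k}$. We take $p=2$.

Suppose first that $G_i$ is discrete with full support and is fitted exactly. By Theorem 2(a), some $k$ satisfies $f_k\sharp F_{ik}=(s_kx+b_k)\sharp G_i$ with $s_k>0$. That predictor alone then fits $G_i$ exactly, through the map $(f_k-b_k)/s_k$. This holds for arbitrary measurable regression functions. For such a response, an exact fit never comes from combining complementary predictors.

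Suppose next that the $f_k$ are affine and $h=\max_kh_k<d$. This is the case in the single-cell analysis of Nguyen, Ni and Mueller, where $h\le7$ and $d\ge14$. Every fitted distribution then lies in $\mathcal M_h$, so the population risk is at least
$$\mathbb E\Big[\inf_{H\in\mathcal M_h}\mathrm{SW}_2^2(H,G)\Big].$$
This bound does not depend on the number of predictors or on the parameters. By Theorem 4(b), it is positive whenever the law of the response charges every nonempty open subset of $\mathcal P_2(\mathbb R^d)$. There is no conflict with their posterior consistency theorem, which concerns risk minimizers and does not require the minimal risk to vanish.

## 6 Conclusion

We showed that a generic distribution is a sliced Wasserstein barycenter only of its own homothets. We also showed that barycenters of lower-dimensional marginals, although they can have full dimension, are nowhere dense.

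The results have three limitations. They concern the exact SWB over $\mathcal P_p(\mathbb R^d)$, and not versions restricted to a ball or computed from finitely many projections. Theorems 2 and 4 require $p=2$. Finally, Theorem 4 gives a positive approximation error without a numerical value. A quantitative form of Theorem 1 could supply one and is a natural next step.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Below, $\xi\sim\mathcal N(0,I_d)$, and $C$ is a constant that may change between occurrences. We use the rearrangement inequality $\mathbb E[AB]\le\langle Q_A,Q_B\rangle$, where $A,B$ are square-integrable variables with quantile functions $Q_A,Q_B$. It gives
$$S^F_t(\theta)=\max\Big\{\theta^\top\!\!\int y\,\zeta(y)\,dF(y):\ 0\le\zeta\le1,\ \int\zeta\,dF=t\Big\}.\tag{5}$$
Thus $S^F_t$ is the support function of a compact convex set, which is a rescaled zonoid trimmed region (Koshevoy and Mosler, 1997).

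**Lemma 1.** *Let $A\subset\mathbb R^d\times\mathbb R^d$ have first coordinates that are not all collinear. Suppose that, for a dense set of directions $\theta$,*
$$\theta^\top(x-x')\cdot\theta^\top(y-y')\ge0\quad\text{for all }(x,y),(x',y')\in A .$$
*Then $y=sx+b$ on $A$ for some $s\ge0$ and $b\in\mathbb R^d$. Consequently, if $G$ is not supported on a line, then $\mathcal D(F,G)=0$ if and only if $F$ is a homothet of $G$.*

*Proof.* By continuity, the inequality holds for all $\theta$. When $x\ne x'$, it forces $y-y'=\lambda(x-x')$ with $\lambda\ge0$. Take three points of $A$ with $x_1,x_2,x_3$ not collinear. Summing around the triangle gives
$$\lambda_{12}(x_1-x_2)+\lambda_{23}(x_2-x_3)+\lambda_{31}(x_3-x_1)=0.$$
So the three ratios have a common value $s$, and $y_i=sx_i+b$. For any other $(x,y)\in A$, the point $x$ forms a nondegenerate triangle with two of the $x_i$. The same argument gives $y=sx+b$.

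For an optimal coupling $(X,Y)$ of $G$ and $F$, we have $W_2^2(F,G)=d\,\mathbb E_\theta\mathbb E|\theta^\top(X-Y)|^2$. If $\mathcal D(F,G)=0$, almost every projection of this coupling is optimal, hence has monotone support. The first part then applies to the support of the coupling. Conversely, the coupling $(X,sX+b)$ is monotone in every direction, which gives $W_2^2\le d\,\mathrm{SW}_2^2$. ∎

Given $F$, $\theta\neq0$ and a uniform variable $U$ on $(0,1)$, draw $Y$ from the conditional law of $F$ given $\theta^\top y=Q^F_\theta(U)$. We call $Y$ a *$\theta$-lift* of $U$ to $F$. It satisfies $Y\sim F$, $\theta^\top Y=Q^F_\theta(U)$ and $\mathbb E[Y\mid U]=\mathbb E[Y\mid\theta^\top Y]$. Couplings built this way appear in Muzellec and Cuturi (2019). The next lemma is a density-free form of the quantile sensitivity formula of Gouriéroux, Laurent and Scaillet (2000).

**Lemma 2.** *For $F\in\mathcal P_2(\mathbb R^d)$, the map $\theta\mapsto Q^F_\theta$ is Lipschitz from $\mathbb R^d$ to $L^2(0,1)$. It is differentiable at almost every $\theta$, and there a $\theta$-lift satisfies $\nabla Q^F_\theta(U)=\mathbb E[Y\mid U]$.*

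*Proof.* We have $\|Q^F_\theta-Q^F_\eta\|^2\le\mathbb E|(\theta-\eta)^\top Y|^2$. Rademacher's theorem for Hilbert-valued maps gives differentiability almost everywhere. Fix a point of differentiability $\theta$, a $\theta$-lift $Y$, and $t\in(0,1)$. The function
$$\eta\mapsto\int_t^1Q^F_\eta(u)\,du-\eta^\top\mathbb E[Y\mathbf 1_{U>t}]$$
is nonnegative by rearrangement and vanishes at $\eta=\theta$. Its gradient there is zero, so $\int_t^1\nabla Q^F_\theta=\mathbb E[Y\mathbf 1_{U>t}]$ for every $t$. ∎

### A.2 Proof of Theorem 1

We need two lemmas. The first is a Liouville theorem. The null space of the dual Radon transform is classical (Ludwig, 1966), and we prove the version with a one-sided growth bound that we need.

**Lemma 3.** *Let $\psi:\mathbb S^{d-1}\times\mathbb R\to\mathbb R$ be measurable and continuous in $s$, with $\psi(-\theta,-s)=\psi(\theta,s)$ and $\mathbb E_\theta\sup_{|s|\le R}|\psi(\theta,s)|<\infty$ for all $R$. Suppose that $\psi(\theta,s)\le C|s|^p+m(\theta)$ with $m$ integrable, and that*
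$$\mathbb E_\theta\psi(\theta,\theta^\top x)=0\quad\text{for all }x\in\mathbb R^d.$$
*Then $\psi(\theta,\cdot)$ is a polynomial of degree at most $p$ for almost every $\theta$.*

*Proof.* For every $x$, the positive and negative parts of $\psi(\theta,\theta^\top x)$ have equal means. Hence $\mathbb E_\theta|\psi(\theta,\theta^\top x)|\le C(1+|x|^p)$. Averaging over $x=R\xi$ gives
$$\mathbb E_\theta\int_{-R}^R|\psi(\theta,s)|\,ds\le CR^{p+1},\qquad R\ge1.\tag{6}$$
For real $a\in C^\infty(\mathbb S^{d-1})$, the function $\psi_a(s)=\mathbb E_\theta[a(\theta)\psi(\theta,s)]$ is continuous, and it is tempered by (6).

Let $f$ be a Schwartz function on $\mathbb R$ with $\hat f\in C_c^\infty((0,\infty))$. Define a Schwartz function $u$ on $\mathbb R^d$ by $\hat u(r\theta)=a(\theta)\hat f(r)$ for $r\ge0$. By the Fourier slice theorem, the integral of $u$ over $\{\theta^\top x=s\}$ equals $a(\theta)f(s)+a(-\theta)f(-s)$. The corresponding integrals of $|u|$ decay rapidly in $s$, uniformly in $\theta$, so (6) justifies Fubini's theorem in
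$$0=\int u(x)\,\mathbb E_\theta\psi(\theta,\theta^\top x)\,dx=2\int\psi_a(s)f(s)\,ds .$$
Complex conjugation gives the same conclusion when $\hat f$ is supported in $(-\infty,0)$. Thus $\hat\psi_a$ is supported at the origin, and $\psi_a$ is a polynomial. By (6), its degree is at most $n=\lfloor p\rfloor$.

Let $L_0,\dots,L_n$ be the Lagrange polynomials for the nodes $0,\dots,n$. Then $\psi_a(s)=\sum_iL_i(s)\psi_a(i)$ for every $a$. Therefore, for almost every $\theta$, we have $\psi(\theta,s)=\sum_iL_i(s)\psi(\theta,i)$ at all rational $s$. Continuity extends this to all $s$. ∎

The second lemma must also cover limits of averaged quantile functions. Call $q\in L^p(\mathbb S^{d-1}\times(0,1))$ a *target* if, for each $\theta$, the function $q_\theta$ is nondecreasing and $q_{-\theta}(1-t)=-q_\theta(t)$ for almost every $t$. By monotonicity, this identity then fails for at most countably many $t$. Each $Q^F$ with $F\in\mathcal P_p(\mathbb R^d)$ is a target.

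**Lemma 4.** *Let $p>1$, let $q_1,\dots,q_K$ be targets, and let a fully supported $G$ minimize*
$$J(H)=\sum_k\pi_k\,\mathbb E_\theta\int_0^1|Q^H_\theta-q_{k,\theta}|^p\,dt$$
*over $\mathcal P_p(\mathbb R^d)$. For almost every $\theta$, there is a polynomial $P_\theta$ of degree at most $p-1$ such that $\sum_k\pi_k\varphi(Q^G_\theta-q_{k,\theta})=P_\theta(Q^G_\theta)$ on $(0,1)$. Moreover, $\mathbb E_\theta\int_0^{\theta^\top x}P_\theta(s)\,ds=0$ for all $x$.*

*Proof.* Put $c_\theta(t,s)=\sum_k\pi_k|s-q_{k,\theta}(t)|^p$. Its $s$-derivative $c'_\theta(t,s)$ is continuous in $s$ and nonincreasing in $t$. Let $\Gamma^H_\theta$ be the distribution function of $\theta\sharp H$, and write $\Gamma_\theta=\Gamma^G_\theta$. By full support, $\Gamma_\theta$ is strictly increasing with values in $(0,1)$. Define
$$g_\theta(s)=c'_\theta(\Gamma_\theta(s),s),\qquad\psi(\theta,s)=\int_0^sg_\theta(r)\,dr .$$
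We verify the hypotheses of Lemma 3.

*Step 1: bounds and symmetry.* For each $R$, the map $\theta\mapsto G\{\theta^\top x>R\}$ is positive and lower semicontinuous on the sphere. So there is $\eta>0$ such that $\Gamma_\theta(s)\in[\eta,1-\eta]$ for all $\theta$ and $|s|\le R$. On $[\eta,1-\eta]$, monotonicity gives $|q_{k,\theta}|^p\le\eta^{-1}\int_0^1|q_{k,\theta}|^p$. Hence
$$\mathbb E_\theta\sup_{|s|\le R}|g_\theta(s)|<\infty,\qquad\mathbb E_\theta|q_{k,\theta}(\Gamma_\theta(0))|^p<\infty.\tag{7}$$
We have $g_\theta(s)\le c'_\theta(\Gamma_\theta(0),s)$ for $s>0$, and the reverse inequality for $s<0$. Therefore
$$\psi(\theta,s)\le c_\theta(\Gamma_\theta(0),s)\le C|s|^p+m(\theta)$$
with $m$ integrable. For all but countably many $s$, we have $\Gamma_{-\theta}(-s)=1-\Gamma_\theta(s)$ and $g_{-\theta}(-s)=-g_\theta(s)$. So $\psi(-\theta,-s)=\psi(\theta,s)$.

*Step 2: first variation.* Since $s<Q^H_\theta(t)$ if and only if $\Gamma^H_\theta(s)<t$, Fubini's theorem gives
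$$J(H)-J(G)=\mathbb E_\theta\int_{\mathbb R}\int_{\Gamma^H_\theta(s)}^{\Gamma_\theta(s)}c'_\theta(t,s)\,dt\,ds .$$
The integral converges absolutely because $Q^H$, $Q^G$ and the $q_k$ are in $L^p$. Take $H=(1-\epsilon)G+\epsilon\delta_x$, and put $e=\Gamma_\theta(s)-\mathbf 1\{\theta^\top x\le s\}$. Optimality yields
$$0\le\frac{J(H)-J(G)}\epsilon=\mathbb E_\theta\int_{\mathbb R}\int_0^1e\,c'_\theta(\Gamma_\theta(s)-\epsilon re,s)\,dr\,ds .$$
The integrand decreases as $\epsilon\downarrow0$. Its limit is $e\,g_\theta(s)$ unless some $q_{k,\theta}$ jumps at $\Gamma_\theta(s)$, which happens for only countably many $s$. By monotone convergence, the integral
$$\Psi(x):=\mathbb E_\theta\int_{\mathbb R}e\,g_\theta(s)\,ds$$
converges absolutely and is nonnegative. Also $\Psi(x)-\Psi(0)=\mathbb E_\theta\psi(\theta,\theta^\top x)$, so $\Psi$ is continuous by (7).

*Step 3: $\Psi$ vanishes.* We have $\int e\,dG(x)=0$ and $\int|e|\,dG(x)=2\Gamma_\theta(1-\Gamma_\theta)$. Hence $\int\Psi\,dG=0$ by Fubini's theorem, provided that $\mathbb E_\theta\int\Gamma_\theta(1-\Gamma_\theta)|g_\theta|\,ds<\infty$. To check this, use
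$$|g_\theta(s)|\le C|s|^{p-1}+C\sum_k|q_{k,\theta}(\Gamma_\theta(s))|^{p-1}.$$
The first term is controlled by the $p$-th moment of $G$. For the others, $\Gamma_\theta(s)(1-\Gamma_\theta(s))$ is the area of $\{(a,b):0<a<\Gamma_\theta(s)<b<1\}$. On this set, $Q^G_\theta(a)\le s<Q^G_\theta(b)$, and $q_{k,\theta}(\Gamma_\theta(s))$ lies between $q_{k,\theta}(a)$ and $q_{k,\theta}(b)$. The $k$-th term thus contributes at most
$$C\,\mathbb E_\theta\int_0^1\!\!\int_0^1\big(|q_{k,\theta}(a)|^{p-1}+|q_{k,\theta}(b)|^{p-1}\big)\big(|Q^G_\theta(a)|+|Q^G_\theta(b)|\big)\,da\,db,$$
which is finite by Young's inequality. Since $\Psi$ is continuous and nonnegative and $G$ has full support, $\Psi\equiv0$.

*Step 4: conclusion.* Lemma 3 now applies. For almost every $\theta$, we get $g_\theta=P_\theta$ almost everywhere, with $\deg P_\theta\le p-1$. The last assertion of the lemma follows from $\Psi\equiv0$. Fix $t$ and let $s=Q^G_\theta(t)$. Take $s'<s<s''$ at which $g_\theta=P_\theta$. Since $\Gamma_\theta(s')<t\le\Gamma_\theta(s'')$,
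$$c'_\theta(t,s')\le P_\theta(s'),\qquad c'_\theta(t,s'')\ge P_\theta(s'').$$
Letting $s',s''\to s$ gives $c'_\theta(t,s)=P_\theta(s)$. ∎

Part (a) of Theorem 1 is Lemma 4 with $q_k=Q^{F_k}$.

Now let $p=2$ and $K=1$ in Lemma 4, with $G$ centered and $\int_0^1q_\theta=0$ for all $\theta$. The polynomial in $2(Q^G_\theta-q_\theta)=P_\theta(Q^G_\theta)$ is affine, and integration over $t$ shows that its constant term is zero. Writing $P_\theta(s)=2(1-\omega(\theta))s$, we obtain
$$q_\theta=\omega(\theta)Q^G_\theta\ \text{ for a.e. }\theta,\qquad\omega(\theta)=\frac{\langle q_\theta,Q^G_\theta\rangle}{\theta^\top\Sigma_G\theta}\ge0,\qquad\mathbb E_\theta[\omega\,\theta\theta^\top]=I/d.\tag{8}$$
The last identity is the final assertion of Lemma 4. If $\omega$ is extended to be homogeneous of degree zero, it gives
$$\mathbb E[\omega(\xi)\xi\xi^\top]=I,\qquad\mathbb E\,\omega(\xi)=1.\tag{9}$$

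For part (b), suppose first that (2) holds with a continuous $\omega\ge0$. Since $\|Q^H_\theta\|^2$ is a quadratic form in $\theta$, we have $\mathbb E_\theta\|Q^H_\theta\|^2=\mathbb E_\theta[\omega\|Q^H_\theta\|^2]$. By (1),
$$J(H)=\mathbb E_\theta\big[\omega\,\|Q^H_\theta-Q^G_\theta\|^2\big]+\text{const}.$$
This proves (3) and sufficiency.

Conversely, let $G$ be an SWB, and apply (8) to $q=\bar Q$. The formula for $\omega$ is continuous in $\theta$, so (2) holds for every $\theta$. It remains to prove that $\omega>0$.

Suppose that $\omega(n)=0$ for a unit vector $n$. Then $\bar Q_n=0$, so every $F_k$ lies in $n^\perp$. The directions with $\bar Q_\theta=0$ are those orthogonal to all the supports. They form a subspace, which is proper by (9). So $\omega>0$ almost everywhere, and (3) shows that $G$ is the unique SWB. It is therefore invariant under reflection in $n^\perp$. Writing $\xi=\xi'+zn$ with $\xi'\perp n$, we get
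$$\omega(\xi)=\|\bar Q_{\xi'}\|\,\big(\xi'^\top\Sigma_G\xi'+z^2\,n^\top\Sigma_Gn\big)^{-1/2}.$$
This is strictly decreasing in $z^2$ for almost every $\xi'$. Hence $\mathbb E[\omega(\xi)(z^2-1)]<0$, which contradicts (9). ∎

### A.3 Proof of Theorem 2

We first bound the marginals independently of their number, and then pass to limits.

**Lemma 5.** *Let $p=2$, let $(F_k,\pi_k)$ be a decomposition of any $G$, all distributions being centered, and put $M=\operatorname{tr}\Sigma_G$. Then:*

*(i) $d\,\mathbb E_\theta\langle\bar Q_\theta,Q^G_\theta\rangle=M$.*

*(ii) For every coupling of $Y_k\sim F_k$, the average $Z=\sum_k\pi_kY_k$ satisfies $\mathbb E|Z|^2\le M$.*

*(iii) The map $\theta\mapsto\bar Q_\theta$ is $\sqrt M$-Lipschitz on $\mathbb R^d$.*

*Proof.* By (1), $G$ maximizes
$$\Lambda(H)=\mathbb E_\theta\big[2\langle\bar Q_\theta,Q^H_\theta\rangle-\|Q^H_\theta\|^2\big].$$
Differentiating along dilations of $G$ gives (i), and hence $\Lambda(G)=M/d$. If $H$ is the law of $Z$, rearrangement gives
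$$\langle\bar Q_\theta,Q^H_\theta\rangle\ge\sum_k\pi_k\mathbb E[\theta^\top Y_k\,\theta^\top Z]=\|Q^H_\theta\|^2.$$
So $\mathbb E|Z|^2/d\le\Lambda(H)\le M/d$, which is (ii). Finally, take the $Y_k$ to be $\theta$-lifts of one variable $U$. Lemma 2 gives $\nabla\bar Q_\theta(U)=\mathbb E[Z\mid U]$ for almost every $\theta$. Thus the Lipschitz map $\bar Q$ has $\|\nabla\bar Q_\theta\|^2\le M$ almost everywhere, which gives (iii). ∎

**Lemma 6.** *Let $p=2$ and $G_n\to G$, where all distributions are centered and $G$ has full support. Let $\bar Q^n$ come from a centered decomposition of $G_n$. There are a subsequence and an even, locally Lipschitz function $\omega$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero, such that:*

*(i) $0\le\omega\le\kappa(G)$, (9) holds, and the zeros of $\omega$ lie in a proper subspace.*

*(ii) $\bar Q^n_\theta\to\omega(\theta)Q^G_\theta$ weakly in $L^2(0,1)$ for every $\theta\ne0$.*

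*(iii) $\nabla\bar Q^n\to\nabla(\omega Q^G)$ weakly in $L^2(\mathcal N(0,I_d)\otimes dt)$.*

*Proof.* By Lemma 5(iii), the $\bar Q^n$ are uniformly Lipschitz, and they vanish at $\theta=0$. A diagonal argument gives a subsequence along which $\bar Q^n_\theta\to q_\theta$ weakly for every $\theta$. The limit $q$ is positively homogeneous and $\sqrt{\operatorname{tr}\Sigma_G}$-Lipschitz. Monotonicity, symmetry and zero mean are preserved under weak limits. So the version of $q$ that is left-continuous in $t$ is a target.

For each $H$, optimality of $G_n$ gives
$$\mathbb E_\theta\big[2\langle\bar Q^n_\theta,Q^{G_n}_\theta\rangle-\|Q^{G_n}_\theta\|^2\big]\ge\mathbb E_\theta\big[2\langle\bar Q^n_\theta,Q^H_\theta\rangle-\|Q^H_\theta\|^2\big].$$
On the sphere, $\|Q^{G_n}_\theta-Q^G_\theta\|\le W_2(G_n,G)\to0$. By dominated convergence, $G$ minimizes $\mathbb E_\theta\|Q^H_\theta-q_\theta\|^2$. Hence (8) and (9) hold.

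The formula in (8) shows that $\omega$ is even and locally Lipschitz. By continuity, $q_\theta=\omega(\theta)Q^G_\theta$ for every $\theta\ne0$, which is (ii). The bound
$$\omega(\theta)\sqrt{\theta^\top\Sigma_G\theta}=\|q_\theta\|\le\sqrt{\operatorname{tr}\Sigma_G}\,|\theta|$$
gives $\omega\le\kappa(G)$.

Each function $\theta\mapsto\int_{1-t}^1q_\theta$ is nonnegative, and it is sublinear by (5). So $\{\theta:q_\theta=0\}$ is a symmetric convex cone, that is, a subspace. It is proper by (9), which completes (i). Finally, the gradients $\nabla\bar Q^n$ are uniformly bounded and converge in the sense of distributions by (ii). This gives (iii). ∎

We now prove (4). We may center all distributions. Choose decompositions $(F_k,\pi_k)$ of $G_n$, with the index $n$ suppressed, whose weighted deficits converge along a subsequence to the left side of (4). Pass to a further subsequence as in Lemma 6.

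Write $M_n=\operatorname{tr}\Sigma_{G_n}$ and $M=\operatorname{tr}\Sigma_G$. Let $\mathcal C(F,G)$ be the maximum of $\mathbb E[X^\top Y]$ over couplings of $G$ and $F$. Expanding both squared distances and using Lemma 5(i),
$$\sum_k\pi_k\mathcal D(F_k,G_n)=2\Big(M_n-\sum_k\pi_k\,\mathcal C(F_k,G_n)\Big).\tag{10}$$

Fix $\theta$ at which Lemma 2 applies to $G$ and all the $F_k$. Let $X\sim G$ and $Y_k\sim F_k$ be $\theta$-lifts of $U$ that are conditionally independent given $U$. Let $X_n\sim G_n$ be optimally coupled to $X$, and put $Z=\sum_k\pi_kY_k$. By Lemma 5(ii),
$$\sum_k\pi_k\,\mathcal C(F_k,G_n)\ge\mathbb E[X_n^\top Z]\ge\mathbb E[X^\top Z]-\sqrt{M_n}\,W_2(G_n,G).$$
By conditional independence and Lemma 2, $\mathbb E[X^\top Z]=\langle\nabla Q^G_\theta,\nabla\bar Q^n_\theta\rangle$. Averaging over $\theta=\xi$ and using Lemma 6(iii),
$$\liminf_n\sum_k\pi_k\,\mathcal C(F_k,G_n)\ge\mathbb E\big\langle\nabla Q^G_\xi,\ \omega(\xi)\nabla Q^G_\xi+Q^G_\xi\,\nabla\omega(\xi)\big\rangle.\tag{11}$$

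Lemma 2 also gives
$$\|\nabla Q^G_\theta\|^2=M-v_\theta(G),\qquad\int_0^1Q^G_\theta\,\nabla Q^G_\theta\,dt=\mathbb E[(\theta^\top X)X]=\Sigma_G\theta .$$
Since $\mathbb E\,\omega(\xi)=1$, the right side of (11) equals
$$M-\mathbb E[\omega(\xi)v_\xi(G)]+\mathbb E[\nabla\omega(\xi)^\top\Sigma_G\xi].$$
The last term vanishes. Indeed, the vector field $x\mapsto\omega(x)\Sigma_Gx$ is Lipschitz, so Gaussian integration by parts and (9) give
$$\mathbb E[\nabla\omega(\xi)^\top\Sigma_G\xi]=\mathbb E[\omega(\xi)\,\xi^\top\Sigma_G\xi]-M\,\mathbb E\,\omega(\xi)=0 .$$
Combining (10), (11) and $\omega\le\kappa(G)$ proves (4). The constant sequence gives $\mathcal D^*(G)\le2\kappa(G)v(G)$.

For (a), almost every projection is injective on the atoms of a discrete $G$. So $v(G)=0$, and every deficit in a decomposition vanishes. By Lemma 1, $F_k=(s_kx+b_k)\sharp G$. Lemma 5(i) gives $\sum_k\pi_ks_k=1$, and matching the means gives $\sum_k\pi_kb_k=0$. Conversely, these conditions give $\bar Q=Q^G$, so $G$ minimizes (1).

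For (b), discrete distributions with full support are dense. By (4), each of them is an interior point of $\{\mathcal D^*<\epsilon\}$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal A$ be the set of discrete, fully supported $G=\sum_i\alpha_i\delta_{x_i}$ in $\mathcal P_p(\mathbb R^d)$ for which distinct sets of atoms have distinct total masses.

*Step 1: $\mathcal A$ is dense.* Start from a finitely supported distribution with masses $a_1,\dots,a_n$. Add masses $\epsilon4^{-i}$, $i\ge1$, at a dense sequence of distinct new points $z_i$ with $|z_i|\le i$.

Consider the signed sums $\sum_i\sigma_i\epsilon4^{-i}$ with $\sigma_i\in\{-1,0,1\}$. Such a sum vanishes only if all $\sigma_i=0$. The sums form a Lebesgue null set, since for each $m$ they are covered by $3^m$ intervals of length $\epsilon4^{-m}$. After an arbitrarily small change of $(a_1,\dots,a_n)$, no nontrivial signed sum of the $a_j$ lies in this set. Normalizing gives an element of $\mathcal A$. It is arbitrarily close to the initial distribution when $\epsilon$ and the change are small.

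*Step 2: every $G\in\mathcal A$ is indecomposable.* Consider a decomposition, and a direction $\theta$ for which Theorem 1(a) holds. On an interval where $Q^G_\theta$ is constant, the terms $\pi_k\varphi(Q^G_\theta-Q^{F_k}_\theta)$ are nonincreasing and have a constant sum. So each $Q^{F_k}_\theta$ is constant there. Fix $F=F_k$. It follows that, for almost every $\theta$, the law $\theta\sharp F$ is the image of $\theta\sharp G$ under a nondecreasing map $T_\theta$. In particular, it is discrete.

By Fubini's theorem, the atomless part of $F$ has an atomless projection for almost every $\theta$. That part must vanish, so $F=\sum_j\beta_j\delta_{y_j}$. Almost every projection is injective on the $x_i$ and on the $y_j$. For such $\theta$, the set
$$I_j=\{i:T_\theta(\theta^\top x_i)=\theta^\top y_j\}$$
has total mass $\beta_j$. By the definition of $\mathcal A$, it does not depend on $\theta$. Lemma 1 therefore applies to $\{(x_i,y_j):i\in I_j\}$, and $F$ is a homothet of $G$.

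*Step 3: category.* Let $\mathcal N_m$ be the set of $G$ that have a decomposition with all $\pi_k\ge1/m$, all $\int|y|^p\,dF_k\le m$, and $W_1(F_1,H)\ge1/m$ for every homothet $H$ of $G$. The homothets of a given distribution form a $W_1$-closed set. So every distribution that is not indecomposable lies in some $\mathcal N_m$.

Suppose that $G_n\in\mathcal N_m$ converges to $G\in\mathcal A$, with corresponding marginals $F_{nk}$. Along a subsequence, $K\le m$ is constant and the weights converge to positive limits $\pi_k$. Since $p>1$, we may also assume that $F_{nk}\to F_k\in\mathcal P_p(\mathbb R^d)$ in $W_1$.

On $\mathbb S^{d-1}\times(0,1)$, the functions $Q^{F_{nk}}$ are then bounded in $L^p$ and converge in measure, while $Q^{G_n}\to Q^G$ in $L^p$. For $H\in\mathcal P_p(\mathbb R^d)$,
$$\Big||Q^H-Q^{F_{nk}}|^p-|Q^{G_n}-Q^{F_{nk}}|^p\Big|\le p\big(|Q^H|+|Q^{G_n}|\big)\big(|Q^H|+|Q^{G_n}|+|Q^{F_{nk}}|\big)^{p-1}.$$
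The right side is uniformly integrable by Hölder's inequality. By Vitali's theorem, the optimality of $G_n$ passes to the limit. So $(F_k,\pi_k)$ is a decomposition of $G$.

Step 2 gives $F_1=(sx+b)\sharp G$. Then $W_1(F_{n1},(sx+b)\sharp G_n)\to0$, which contradicts the choice of $F_{n1}$. Hence the closure of $\mathcal N_m$ misses the dense set $\mathcal A$. The complement of $\bigcup_m\overline{\mathcal N_m}$ is the required dense $G_\delta$ set. ∎

### A.5 Proof of Theorem 4

For (a), let $F$ lie on an affine subspace of dimension at most $h$. By (5), $S^F_t$ is the support function of a compact convex set $B$ of dimension at most $h$. The Minkowski–Radon inequality (Bonnesen and Fenchel, 1934, §34) states that an $n$-dimensional convex body $B$ with centroid $c$ satisfies $-(B-c)\subset n(B-c)$. Applying it within the affine hull of $B$ gives
$$S^F_t(\theta)-\theta^\top c\le h\big(S^F_t(-\theta)+\theta^\top c\big).$$
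When we sum over $\theta_0,\dots,\theta_d$, the linear terms cancel:
$$\sum_i\big[S^F_t(\theta_i)-hS^F_t(-\theta_i)\big]\le0.\tag{12}$$

Now let $G_n\in\mathcal M_h$ converge to $G$. We may center the $G_n$ and their marginals. The left side of (12) is linear in $Q^F$, so (12) also holds for $\bar Q^n$. By Lemma 6(ii) and the evenness of $\omega$,
$$\sum_i\omega(\theta_i)\big[S^G_t(\theta_i)-hS^G_t(-\theta_i)\big]\le0 .$$
The $\theta_i$ span $\mathbb R^d$, so by Lemma 6(i) the weights $\omega(\theta_i)\ge0$ are not all zero. At least one bracket is therefore nonpositive.

For (b), the set $\mathcal M_{d-1}$ is translation invariant and compactly supported distributions are dense. So it suffices to approximate each centered $G_0$ supported in a ball $\{|x|\le R\}$, $R>0$, by distributions outside the closure of $\mathcal M_{d-1}$. With the simplex vertices $u_i$ of Section 4, put
$$G_\epsilon=(1-\epsilon)G_0+\frac\epsilon{d+1}\sum_{i=0}^d\delta_{dRu_i},\qquad t=\frac\epsilon{d+1}.$$
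Then $G_\epsilon$ is centered, $S^{G_\epsilon}_t(u_i)=tdR$ and $S^{G_\epsilon}_t(-u_i)=tR$. Hence
$$S^{G_\epsilon}_t(u_i)>(d-1)\,S^{G_\epsilon}_t(-u_i)\quad\text{for every }i.$$
For small $\tau>0$, these strict inequalities persist for $G_\epsilon*\mathcal N(0,\tau^2I_d)$, which is centered and has full support. By (a), this distribution lies outside the closure of $\mathcal M_{d-1}$. Taking $\epsilon$ and then $\tau$ small brings it arbitrarily close to $G_0$. ∎
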